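# Distributionally Robust Model Order Reduction Without Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many states a reduced model needs in order to make knowledge of the input distribution unnecessary. The plant is a stable discrete-time linear system whose i.i.d. input has an unknown distribution in a Wasserstein ball. We call a reduced model *dominant* if, under every distribution in the ball, it is at least as accurate as the best order-$r$ model designed for that distribution. We first attach an integer $d$ to the ball, determined by the radius and the smallest eigenvalues of the nominal covariance. Then, we show that fewer than $dr$ states cannot guarantee any finite error ratio, and that this threshold is exact apart from finitely many radii. Our main result is that a dominant model with $O(dr)$ states always exists. The constant is absolute, so the bound is optimal up to a constant factor for every nominal covariance and every radius. Finally, we give a greedy construction for small radii and solve an example in closed form.

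## I. Introduction

A reduced model is usually built before the statistics of its inputs are known. When a plant has several inputs, these statistics decide which dynamics are worth keeping, and a model tuned to the wrong covariance may keep the wrong states. Minimizing the worst-case error is one remedy, but it says little about the error under distributions other than the worst one. Another remedy is to keep more states. It is natural to ask how many are needed before the designer has nothing to regret, whichever distribution occurs.

*Literature review:* For a known distribution, the problem is $H_2$ model reduction [2], [3]. Liu, Kawano, Dou and Cao [1] place the distribution in a Wasserstein ball and study a Stackelberg game in which the designer moves first. They seek an upper bound on the worst-case error, and do not compare it with the error of an informed designer. Regret under Wasserstein ambiguity is studied for regression in [4]. For static low-rank approximation with finitely many covariances, worst-case criteria are treated in [5], [6]. The extra dimensions used in [5] attain the minimax regret but do not remove it.

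Merging local bases is standard in parametric model reduction [7], and greedy selection has guarantees for the worst-case error [8]. The closest results that we know on domination without loss concern volumetric spanners [9], [10]: any finite set of vectors $a\in\mathbb R^m$ contains $O(m)$ members whose outer products sum to a matrix dominating every $aa^\top$. In our setting, this covers mutually orthogonal one-state models, with a count that grows with the number $m$ of inputs.

*Contribution:* We prove that the order needed for dominance over a Wasserstein ball is $\Theta(dr)$. For identity nominal covariance and radius $\rho$, one has $d=\min\{m,\lceil\rho^2\rceil\}$. Thus $O((1+\rho^2)r)$ states suffice however many inputs, outputs and states the plant has, although for $\rho\ge1$ the ball contains covariances that vanish in any prescribed direction. The proof rests on a dimension-free selection theorem for arbitrary, non-orthogonal subspaces. The general result is an existence theorem with a large constant, and we do not claim a polynomial-time algorithm for it.

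*Organization:* Section II poses the problem and Section III gives the main results. Section IV treats small radii, Section V contains the example, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* We write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, $\|\cdot\|$ for the associated Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $X^+$ for the pseudoinverse. Matrices may have their columns in $\ell_2$, the space of square-summable $\mathbb R^p$-valued sequences. The orthogonal projector onto a subspace $\mathcal K$ is $P_{\mathcal K}$, and $P^\perp_{\mathcal K}=I-P_{\mathcal K}$. The 2-Wasserstein distance is $\mathcal W_2$.

## II. Model order reduction without regret

Consider a system and a reduced model,

$$
\Sigma:\begin{cases}x_{k+1}=Ax_k+Bu_k,\\ y_k=Cx_k,\end{cases}\qquad
\hat\Sigma:\begin{cases}\hat x_{k+1}=\hat A\hat x_k+\hat Bu_k,\\ \hat y_k=\hat C\hat x_k,\end{cases}
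$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. All systems and models are asymptotically stable. As in [1], the input is i.i.d. with a distribution in

$$
\mathbb W_\rho=\{\mathbb P:\ \mathbb P\text{ has zero mean},\ \mathcal W_2(\mathbb P,\mathcal N(0,\bar Q))\le\rho\},
$$

where $\bar Q\succeq0$ and $\rho>0$. The error of a model, and the best error available at order $r\ge1$ to a designer who knows $\mathbb P$, are

$$
J(\hat\Sigma,\mathbb P)=\lim_{k\to\infty}\mathbb E\|y_k-\hat y_k\|^2,\qquad
J_r^\star(\mathbb P)=\inf_{\operatorname{order}\hat\Sigma\le r}J(\hat\Sigma,\mathbb P).
$$

A model is *$\gamma$-competitive* if

$$
J(\hat\Sigma,\mathbb P)\le\gamma J_r^\star(\mathbb P)\quad\text{for all }\mathbb P\in\mathbb W_\rho,
$$

and it is *dominant* if this holds with $\gamma=1$.

**Problem 2.1.** Given $\bar Q$, $\rho$ and $r$, find the least order that guarantees, for every $\Sigma$,

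- a model that is $\gamma$-competitive for some finite $\gamma$;
- a dominant model.

## III. Main results

We first turn Problem 2.1 into a question about selecting subspaces from a finite list. Then we treat finite ratios, and finally dominance.

### A. Reduction to Subspace Selection

Regard the impulse response $F=(CA^tB)_{t\ge0}$ as a matrix with $m$ columns in $\ell_2$, and define $\hat F$ likewise. If $\mathbb P$ has covariance $LL^\top$, then

$$
J(\hat\Sigma,\mathbb P)=\|(F-\hat F)L\|^2. \tag{1}
$$

**Lemma 3.1.** The covariances occurring in $\mathbb W_\rho$ are exactly the matrices $LL^\top$ with $L$ in
$$\mathbb L_\rho=\{L\in\mathbb R^{m\times m}:\|L-\bar Q^{1/2}\|\le\rho\}.$$

*Proof.* Gelbrich's bound [11], in the form given in [12], states that a zero-mean distribution with covariance $Q$ is at distance at least $\min_O\|Q^{1/2}O-\bar Q^{1/2}\|$ from $\mathcal N(0,\bar Q)$, where $O$ ranges over orthogonal matrices. For the converse, couple $L\xi$ with $\bar Q^{1/2}\xi$, where $\xi\sim\mathcal N(0,I)$. ∎

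Call a subspace of $\ell_2$ *invariant* if the left shift maps it into itself. We use the standard fact that $\hat F$ has a stable realization of order at most $s$ if and only if its columns lie in an invariant subspace of dimension at most $s$. In one direction, take the subspace of free responses $(\hat C\hat A^t\hat x)_{t\ge0}$. In the other, take the subspace as state space, the shift as $\hat A$, $\hat F$ as $\hat B$, and evaluation at $t=0$ as $\hat C$. This realization is stable because the shifts of an $\ell_2$ sequence tend to zero.

Sums of invariant subspaces are invariant. Hence $k$ models of order $r$ can be merged into the stable model $P_{\mathcal K}F$ of order at most $kr$, where $\mathcal K$ is the sum of their subspaces.

A *library* is a finite list of pairs $(\mathcal K_i,L_i)$, where $\mathcal K_i$ is invariant, $\dim\mathcal K_i\le r$, and $L_i\in\mathbb L_\rho$ is invertible.

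**Lemma 3.2.** Suppose that every library has a sum $\mathcal K$ of at most $k$ of its subspaces such that
$$
\|P^\perp_{\mathcal K}FL_i\|^2\le\gamma\|P^\perp_{\mathcal K_i}FL_i\|^2\quad\text{for all }i.
$$
Then a $\gamma$-competitive model of order at most $kr$ exists.

*Proof.* Consider the pairs $(F',L)$, where $F'$ is an impulse response of order at most $r$ and $L\in\mathbb L_\rho$. Choose a norm-dense sequence $(F_i,L_i)$ of such pairs with every $L_i$ invertible. Let $\mathcal K_i$ be an invariant subspace of dimension at most $r$ containing the columns of $F_i$.

The hypothesis, applied to the first $\ell$ pairs, gives a model $\hat F_\ell=P_{\mathcal K}F$ of order at most $kr$ with $\|\hat F_\ell\|\le\|F\|$ and
$$
\|(F-\hat F_\ell)L_i\|^2\le\gamma\|(F-F_i)L_i\|^2,\qquad i\le\ell .
$$
Let $\hat F$ be a weak subsequential limit. The dimension of the span of all shifts of its columns is the rank of its Hankel matrix. Rank bounds survive entrywise limits, so $\hat F$ has a stable realization of order at most $kr$. By weak lower semicontinuity, $\hat F$ satisfies the displayed inequality for every $i$. By density, it does so for every pair $(F',L)$. Now use (1) and Lemma 3.1. ∎

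### B. The Order Needed for a Finite Ratio

Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\bar Q$. Put $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $\Lambda_0=0$.

**Definition 3.3.** The *ambiguity dimension* of $\mathbb W_\rho$ is
$$
d=1+\max\{k\in\{0,\dots,m-1\}:\ \Lambda_k<\rho^2\}.
$$

The number $\Lambda_k$ is the least squared transport cost of switching off $k$ input directions. Thus $d-1$ counts the directions, up to $m-1$, that can be switched off with budget to spare.

**Theorem 3.4.**

1. There is a single-output system for which no model of order less than $dr$ is $\gamma$-competitive for any finite $\gamma$.
2. If $\rho^2\notin\{\Lambda_1,\dots,\Lambda_{m-1}\}$, then every system has a $\gamma$-competitive model of order at most $dr$, where $\gamma$ depends only on $\bar Q$ and $\rho$.

*Proof.* See Appendix I. ∎

### C. The Order Needed for Dominance

The ratio in Theorem 3.4 can be large. The next theorem allows us to bring it down to exactly one. Its bound involves neither $m$, nor the number of subspaces, nor their dimensions or mutual angles.

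**Theorem 3.5.** Let $q\ge4$ be an integer and let $F$ have $m$ columns in a real Hilbert space. Let $\mathcal K_1,\dots,\mathcal K_\ell$ be finite-dimensional subspaces, and let $L_1,\dots,L_\ell$ be invertible $m\times m$ matrices with $\|L_j-I\|^2\le q$. Then there is a sum $\mathcal K$ of at most $10^5q$ of the subspaces such that
$$
\|P^\perp_{\mathcal K}FL_j\|\le\|P^\perp_{\mathcal K_j}FL_j\|,\qquad j=1,\dots,\ell .
$$

*Proof.* See Appendices II and III. ∎

The proof first uses a fixed point to find a weighted combination of all the candidates that beats each of them by an explicit margin. It then replaces this combination by $O(q)$ candidates and loses no more than the margin. Our main result follows.

**Theorem 3.6.** For every $\Sigma$, $\bar Q$, $\rho$ and $r$, there is a dominant model of order at most $c\,dr$, where $c=4\cdot10^5$. Hence the least order $s^\star$ that guarantees a dominant model for every system satisfies
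$$
dr\le s^\star\le c\,dr .
$$

*Proof.* Obtain $R$ from $\bar Q^{1/2}$ by raising every eigenvalue below $\rho/\sqrt d$ to that value. At most $d$ eigenvalues change. This is clear if $d=m$. Otherwise $\Lambda_d\ge\rho^2$, so $\lambda_d\ge\rho^2/d$. For $L\in\mathbb L_\rho$, it follows that
$$
\|R^{-1}L-I\|\le\|R^{-1}(L-\bar Q^{1/2})\|+\|R^{-1}\bar Q^{1/2}-I\|\le2\sqrt d .
$$
Given a library, apply Theorem 3.5 to $FR$ and the matrices $R^{-1}L_i$, with $q=4d$. Lemma 3.2 then gives the dominant model. The lower bound is part 1 of Theorem 3.4. ∎

In particular, a factor $O(d)$ in the order removes the disadvantage of moving first in the Stackelberg game.

**Corollary 3.7.**
$$
\inf_{\operatorname{order}\hat\Sigma\le cdr}\ \sup_{\mathbb P\in\mathbb W_\rho}J(\hat\Sigma,\mathbb P)\ \le\ \sup_{\mathbb P\in\mathbb W_\rho}\ \inf_{\operatorname{order}\hat\Sigma\le r}J(\hat\Sigma,\mathbb P).
$$

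*Proof.* Take the supremum over $\mathbb P$ in the definition of dominance. ∎

## IV. Greedy Solution for Small Radii

Suppose that $\lambda_1>0$ and $\kappa=\rho/\sqrt{\lambda_1}<1$. All covariances in the ball are then comparable with $\bar Q$, and the selection can be made from nominal errors alone. Write $E(\mathcal K)=F^\top P^\perp_{\mathcal K}F$.

> **Algorithm 1: Greedy merging of reduced models**
>
> **Require:** finitely many candidate models of order at most $r$, with invariant subspaces $\mathcal K_i$.
>
> Step 1. Set $k=\lceil(1+\kappa)^2/(1-\kappa)^2\rceil$ and $\mathcal K^{0}=\{0\}$.
>
> Step 2. For $t=1,\dots,k$, set $\mathcal K^{t}=\mathcal K^{t-1}+\mathcal K_i$, with $i$ chosen to minimize $e_t=\operatorname{Tr}(\bar QE(\mathcal K^t))$.
>
> Step 3. Return $P_{\mathcal K^k}F$.

**Theorem 4.1.** The output of Algorithm 1 is at least as accurate as every candidate under every $\mathbb P\in\mathbb W_\rho$. Consequently, a dominant model of order at most $kr$ exists. In particular, $2r$ states suffice if $\kappa\le3-2\sqrt2$.

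*Proof.* By Lemma 3.1, the covariance $Q$ satisfies $\alpha\bar Q\preceq Q\preceq\beta\bar Q$, where $\alpha=(1-\kappa)^2$ and $\beta=(1+\kappa)^2$. Choose $t\in\{2,\dots,k\}$ with $e_{t-1}-e_t\le(e_1-e_k)/(k-1)$. Fix $i$ and put $E'=E(\mathcal K^{t-1}+\mathcal K_i)$. Then
$$
E(\mathcal K_i)-E(\mathcal K^k)=[E(\mathcal K_i)-E']+[E(\mathcal K^{t-1})-E(\mathcal K^k)]-[E(\mathcal K^{t-1})-E'],
$$
and each bracket is positive semidefinite. The greedy choices at steps $1$ and $t$ therefore give
$$
\operatorname{Tr}\big(Q[E(\mathcal K_i)-E(\mathcal K^k)]\big)\ge\alpha(e_1-e_k)-(\beta-\alpha)(e_{t-1}-e_t)\ge0,
$$
since $k\alpha\ge\beta$. Lemma 3.2 gives the remaining claims. ∎

This bound diverges as $\kappa\to1$, whereas $d=1$ for all $\kappa\le1$. Theorem 3.6 shows that the required order stays bounded there.

## V. Example

Take the delay $y_k=u_{k-1}$ with $m\ge2$ channels, $\bar Q=I$ and $r=1$. We show that the least order of a dominant model is

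$$
\min\{m,\ \lceil(1+\sqrt2\rho)^2\rceil\}. \tag{2}
$$

Here $F$ is an isometry. If $\dim\mathcal K\le s<m$, then $F^\top P_{\mathcal K}F\preceq P$ for some orthogonal projector $P$ of rank $s$. The order-$s$ model $\hat y_k=Pu_{k-1}$, whose error is $\|L\|^2-\|PL\|^2$, is thus at least as good as any model with columns in $\mathcal K$. It is dominant exactly when
$$
\|PL\|\ge\|v^\top L\|\quad\text{for all unit vectors }v\text{ and all }L\in\mathbb L_\rho .
$$

First let $Pv=0$. Put $\rho_1=\|v^\top(L-I)\|$ and $\rho_2=\|P(L-I)\|$, so that $\rho_1^2+\rho_2^2\le\rho^2$. Then $\|v^\top L\|\le1+\rho_1$ and $\|PL\|\ge\sqrt s-\rho_2$. Both bounds can be attained together when $\rho_2\le\sqrt s$. For these $v$, the condition is therefore equivalent to $\sqrt s\ge1+\sqrt2\rho$.

For general $v$, the matrix $P-vv^\top$ has $s-1$ eigenvalues equal to $1$, a pair $\pm t$ with $0\le t\le1$, and otherwise zeros. So it dominates $t(P'-v'v'^\top)$ for some rank-$s$ projector $P'$ and unit vector $v'$ with $P'v'=0$. This reduces the general case to the first one and proves (2).

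For $\rho\le3-2\sqrt2$, formula (2) gives two states, matching Theorem 4.1. For $\rho=1$ and $m\ge6$, it gives six states while $d=1$. Hence the constant in Theorem 3.6 cannot be smaller than $6$.

## VI. Conclusion

A single reduced model of order $O(dr)$ can match every informed designer of order $r$ throughout a Wasserstein ball. Below order $dr$, no finite ratio can be guaranteed. The best constant for dominance lies between $6$ and $4\cdot10^5$, and we have not tried to optimize it. Narrowing this range and replacing the fixed point by an efficient computation remain open.

## Appendix I: Proof of Theorem 3.4

*Part 1.* Let $b_1,\dots,b_m$ be orthonormal eigenvectors of $\bar Q$ for $\lambda_1,\dots,\lambda_m$, and let $\mathcal V=\operatorname{span}(b_1,\dots,b_d)$. For $v\in\mathcal V$, put $L_v=vb_d^\top+\bar Q^{1/2}P^\perp_{\mathcal V}$. Then
$$
\|L_v-\bar Q^{1/2}\|^2=\Lambda_{d-1}+\|v-\sqrt{\lambda_d}\,b_d\|^2 .
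$$
Since $\Lambda_{d-1}<\rho^2$, there is a basis $v_1,\dots,v_d$ of $\mathcal V$ with every $L_{v_j}\in\mathbb L_\rho$.

Choose $dr$ distinct numbers $a_{jl}\in(0,1)$, and let $h_j(t)=\sum_{l=1}^ra_{jl}^t$. Define $F$ by $Fv_j=h_j$ and $FP^\perp_{\mathcal V}=0$. As $FL_{v_j}=h_jb_d^\top$, an informed model of order $r$ has zero error for the covariance $L_{v_j}L_{v_j}^\top$. A competitive model must also have zero error there, so $\hat Fv_j=h_j$ for all $j$. Its invariant subspace then contains all $dr$ sequences $(a_{jl}^t)_{t\ge0}$, which are linearly independent.

*Part 2.* First suppose that $d<m$, so that $\Lambda_d>\rho^2$. For $L\in\mathbb L_\rho$ and any orthogonal projector $P$ of rank $d$, we have $\|PL\|\ge\sqrt{\Lambda_d}-\rho$. Hence the $d$-th smallest eigenvalue of $LL^\top$ is at least $\alpha=(\sqrt{\Lambda_d}-\rho)^2/d$. Also $\|L\|^2\le\beta=(\sqrt{\Lambda_m}+\rho)^2$.

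Take a library, put $\phi_i=\|P^\perp_{\mathcal K_i}FL_i\|^2$, and number it so that $\phi_1$ is smallest. Fix $\theta>\phi_1/\alpha$. Let $\mathcal U$ be spanned by eigenvectors for the $d-1$ smallest eigenvalues of $L_1L_1^\top$. Then
$$
\|P^\perp_{\mathcal K_1}Fu\|\le\sqrt\theta\,\|u\|\quad\text{for }u\perp\mathcal U .
$$
Rescale each column $v$ of each $L_i$ to
$$
\tilde v=v\big/\big(\|P^\perp_{\mathcal K_i}Fv\|^2+\theta\|v\|^2\big)^{1/2}.
$$
As for barycentric spanners [13], choose among the vectors $P_{\mathcal U}\tilde v$ a maximum-volume basis $(P_{\mathcal U}\tilde v_l)_l$ of their span. It has at most $d-1$ members. By Cramer's rule, every rescaled column can be written as
$$
\tilde v=\sum_lc_l\tilde v_l+u,\qquad|c_l|\le1,\quad u\perp\mathcal U .
$$
Since each rescaled column has norm at most $\theta^{-1/2}$, we have $\sqrt\theta\|u\|\le d$.

Let $\mathcal K$ be the sum of $\mathcal K_1$ and the subspaces belonging to the $\tilde v_l$. Then $\|P^\perp_{\mathcal K}F\tilde v\|\le2d-1$. Undoing the scaling and summing over columns gives
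$$
\|P^\perp_{\mathcal K}FL_i\|^2\le(2d-1)^2(\phi_i+\theta\beta).
$$
There are finitely many possible $\mathcal K$, so we may let $\theta\downarrow\phi_1/\alpha$. Lemma 3.2 applies with $k=d$ and $\gamma=(2d-1)^2(1+\beta/\alpha)$.

If $d=m$, use the same argument with $\mathcal U=\mathbb R^m$, omit $\mathcal K_1$, and let $\theta\downarrow0$. This gives $\gamma=m^2$. ∎

## Appendix II: Two Selection Lemmas

The first lemma is a column-selection form of restricted invertibility. Its proof follows the barrier method of Spielman and Srivastava [14]. See [15] for the connection between the two problems.

**Lemma A.** Let $M_0\succeq0$ and let $M=\sum_lb_lb_l^\top$ be a finite sum, with $M_0+M\succ0$. Put $\tau=\operatorname{Tr}((M_0+M)^{-1}M)$. One can select at most $2\tau$ of the $b_l$ so that $\xi^\top M\xi\le\xi^\top M_0\xi$ for every $\xi$ orthogonal to all selected vectors.

*Proof.* We may assume $\tau>0$. After a congruence, $M_0+M=I/\tau$ and $\operatorname{Tr}M=1$. We claim that for every $k\ge0$ one can select at most $k$ vectors with the following property. If $P$ projects onto their orthogonal complement, the eigenvalues $\mu_j$ of $M_k=PMP$ satisfy

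$$
k\mu_j<1,\qquad\sum_j\frac{\mu_j}{1-k\mu_j}\le1. \tag{3}
$$

This implies $\mu_j\le1/(k+1)$. For $k=\lfloor2\tau\rfloor$ and $\xi=P\xi$, we get $\xi^\top M\xi\le\frac12\xi^\top(M_0+M)\xi$, as required.

The claim holds for $k=0$. Assume it for $k$. If $\operatorname{rank}M_k\le1$, at most one more vector gives $M_{k+1}=0$. Otherwise (3) implies $(k+1)\mu_j<1$ for all $j$, and further projection preserves this bound. Put
$$
R=(I-(k+1)M_k)^{-1}=I+(k+1)M_kR,\qquad a_j=\frac{\mu_j}{1-(k+1)\mu_j}.
$$
Selecting $b_l$ with $u=Pb_l\ne0$ replaces $R$ by
$$
R-\frac{Ruu^\top R}{u^\top Ru}+\frac{uu^\top}{u^\top u}.
$$
Taking traces shows that $\sum_ja_j$ decreases by $u^\top M_kR^2u/u^\top Ru$. The matrices $uu^\top$ sum to $M_k$, so some choice gives a decrease of at least $\sum a_j^2/\sum a_j$.

By (3), $\sum a_j/(1+a_j)\le1$. Cauchy–Schwarz then gives $(\sum a_j)^2\le\sum a_j(1+a_j)$. The new sum is therefore at most $1$, which is (3) for $k+1$. ∎

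The second lemma removes the dependence on $m$. It shows that a few exact orthogonality conditions control all the others on average, uniformly over $L$.

**Lemma B.** Let $q\ge1$ and let $N\ge9q$ be an integer. Let $X$ and finitely many $Z_i$ be real matrices of the same size, with $m$ columns. Let $i$ be a random index with $\mathbb E\|Z_i\|^2\le1$. There is a set $\mathcal I$ of at most $13N$ indices with the following property. If $\|L-I\|^2\le q$ and $Z_i^\top Y=0$ for all $i\in\mathcal I$, then

$$
\mathbb E\|Z_i^\top Y\|^2\le100\,\varepsilon^2,\qquad|\mathbb E\langle Z_i,Y\rangle|\le27\,\varepsilon,\qquad\text{where }\varepsilon=\frac{\|Y-XL\|}{\sqrt N}. \tag{4}
$$

*Proof.* Discard indices of probability zero and put $\Gamma=\mathbb EZ_iZ_i^\top$. We select three groups of indices. None of the selections depends on $Y$ or $L$.

*First group.* We find at most $2N$ indices, a subspace $\mathcal U\subseteq\mathbb R^m$ of dimension less than $2N$, and a number $\sigma\ge0$ such that $X'=XP^\perp_{\mathcal U}$ satisfies

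$$
\|\Gamma^{1/2}X'\|\le\sigma\le3\varepsilon. \tag{5}
$$

Let $z$ range over the nonzero columns of the $Z_i$, scaled to unit length. If the vectors $X^\top z$ span fewer than $2N$ dimensions, take their span as $\mathcal U$ and set $\sigma=0$.

Otherwise choose $U=[z_1,\dots,z_{2N}]$ to maximize the volume spanned by the columns of $V=X^\top U$, and select the corresponding indices. Let $\sigma>0$ be the least distance from a column of $V$ to the span of the other columns, and let $\mathcal U$ be that span. By maximality, $\|P^\perp_{\mathcal U}X^\top z\|\le\sigma$ for every $z$. This gives the first inequality in (5).

Each row of $V^+$ has norm at most $1/\sigma$, so the singular values of $\Phi=UV^+$ sum to at most $2N/\sigma$. Hence $\operatorname{range}V$ contains an $N$-dimensional subspace $\mathcal V$ with $\|\Phi P_{\mathcal V}\|_{\rm op}\le2/\sigma$. Since $U^\top Y=0$, we have $P_{\mathcal V}\Phi^\top(Y-XL)=-P_{\mathcal V}L$. Thus
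$$
\tfrac23\sqrt N\le\sqrt N-\sqrt q\le\|P_{\mathcal V}L\|\le\frac2\sigma\sqrt N\,\varepsilon ,
$$
which completes (5).

*Second group.* Put $E_1=[\,I,\ X'/\sigma\,]$, with the second block set to zero if $\sigma=0$. Then $\|\Gamma^{1/2}E_1\|^2\le2$. Let the columns of $E_2$ form a basis of a complement of $X\mathcal U\cap\ker\Gamma$ in $X\mathcal U$. Define
$$
E=[E_1,E_2],\qquad M=E^\top\Gamma E,\qquad M_0=\operatorname{diag}(I/N,\,0),
$$
with blocks matching those of $E$. Then $M_0+M\succ0$, and

$$
\operatorname{Tr}((M_0+M)^{-1}M)\le4N. \tag{6}
$$

To see this, compute the trace in an $(M_0+M)$-orthonormal basis that begins with a basis of the first coordinate block. That block contributes at most $N\|\Gamma^{1/2}E_1\|^2\le2N$. Fewer than $2N$ basis vectors remain, and each contributes at most $1$.

The matrix $M$ is a sum of outer products of weighted columns of the $E^\top Z_i$. Lemma A therefore selects at most $8N$ indices such that

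$$
\|\Gamma^{1/2}(E_1\xi+E_2\theta)\|^2\le\|\xi\|^2/N \tag{7}
$$

whenever $Z_i^\top(E_1\xi+E_2\theta)=0$ for all of them.

Write $\equiv$ for equality modulo matrices with columns in $\ker\Gamma$. Every $Z_i^\top$ annihilates such matrices. Choose $\Theta$ with $E_2\Theta\equiv XP_{\mathcal U}L$, and put
$$
\Xi=\begin{bmatrix}Y-XL\\ \sigma L\end{bmatrix},\qquad
\Xi_0=\begin{bmatrix}Y-XL\\ \sigma(L-I)\end{bmatrix}.
$$
Then, using (5) and $N\ge9q$ for the last bound,

$$
Y\equiv E_1\Xi+E_2\Theta,\qquad Y-X'\equiv E_1\Xi_0+E_2\Theta,\qquad\|\Xi_0\|^2\le2N\varepsilon^2. \tag{8}
$$

Let $\Pi$ project onto the span of the rows of $\Theta$ and the leading $\min\{N,m\}$ right singular vectors of $\Xi_0$. Its rank is at most $3N$, so
$$
\|\Xi\Pi\|\le\sqrt{2N}\varepsilon+\sigma\sqrt{3N}\le7\sqrt N\varepsilon,\qquad
\|\Xi(I-\Pi)\|_{\rm op}\le\sqrt2\varepsilon+\sigma\le5\varepsilon .
$$
Apply (7) to each column of $Y\Pi$, and note that $\Theta(I-\Pi)=0$. This gives
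$$
\|\Gamma^{1/2}Y\|^2=\|\Gamma^{1/2}Y\Pi\|^2+\|\Gamma^{1/2}E_1\Xi(I-\Pi)\|^2\le49\varepsilon^2+50\varepsilon^2,
$$
which proves the first estimate in (4).

*Third group.* As in Maurey's empirical method, draw $N$ independent indices $i_t$ and put $D=\mathbb EZ_i-\frac1N\sum_tZ_{i_t}$. By (6),
$$
\mathbb E\langle D,X'\rangle=0,\qquad\mathbb E\|(M_0+M)^{-1/2}E^\top D\|^2\le4 .
$$
By Carathéodory's theorem in $\mathbb R^2$, this pair of expectations is a convex combination of the values at three outcomes. Let $D$ now denote the same combination of the three matrices, and select the at most $3N$ indices involved. By linearity and convexity,
$$
\langle D,X'\rangle=0,\qquad\|(M_0+M)^{-1/2}E^\top D\|\le2 .
$$
Since $Z_i^\top Y=0$ for the selected indices, $\mathbb E\langle Z_i,Y\rangle=\langle D,Y\rangle=\langle D,Y-X'\rangle$. Cauchy–Schwarz and (8) now give
$$
|\mathbb E\langle Z_i,Y\rangle|\le2\Big(\frac{\|\Xi_0\|^2}N+\|\Gamma^{1/2}(Y-X')\|^2\Big)^{1/2}\le2\sqrt{2+13^2}\,\varepsilon\le27\varepsilon .
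$$
The three groups contain at most $2N+8N+3N=13N$ indices. ∎

## Appendix III: Proof of Theorem 3.5

We work in the finite-dimensional span of the $\mathcal K_i$ and the columns of $F$. Put $G_i=P_{\mathcal K_i}FL_i$ and $\phi_i=\|FL_i-G_i\|^2$.

*Step 1: A weighted combination that beats every candidate.* Let $w$ be a probability vector on $\{1,\dots,\ell\}$. Expectations are taken over indices drawn independently from $w$. Regress $G_i$ on $L_i$ by setting
$$
S=\mathbb EL_iL_i^\top\succ0,\qquad T=\mathbb E[G_iL_i^\top]S^{-1},\qquad H_i=G_i-TL_i .
$$
Put $X=F-T$ and $\nu=\mathbb E\|H_i\|^2$. Since $\mathbb EH_iL_i^\top=0$,

$$
\mathbb E\phi_i=\mathbb E\|XL_i\|^2+\nu,\qquad\Omega:=\mathbb EG_iG_i^\top\succeq TST^\top. \tag{9}
$$

Define $\Delta_{ij}=L_i^\top S^{-1}L_j-I$ and $\psi_j=\mathbb E_i\|\Delta_{ij}\|^2$. For every $j$,

$$
TL_j=\mathbb E_i[G_i(I+\Delta_{ij})]. \tag{10}
$$

With $\bar L=\mathbb EL_i$, expanding the squares gives

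$$
\mathbb E\psi_j=\mathbb E\|S^{-1/2}(L_i-L_j)\|^2=2\big(m-\|S^{-1/2}\bar L\|^2\big)\le2q. \tag{11}
$$

For the inequality, expand $\|S^{-1/2}\bar L-S^{1/2}\|^2\ge0$ to obtain
$$
m-\|S^{-1/2}\bar L\|^2\le m-2\operatorname{Tr}\bar L+\operatorname{Tr}S=\mathbb E\|L_i-I\|^2\le q .
$$

Now set
$$
\eta_j=\frac{\nu(q+\psi_j)}{3q},\qquad f_j(w)=\|XL_j\|^2+\eta_j-\phi_j .
$$
The functions $f_j$ are continuous on the simplex. By (9) and (11), $\sum_jw_jf_j(w)\le0$ for every $w$.

Following Nash [16], apply Brouwer's theorem to the map $w_j\mapsto(w_j+f_j^+)/(1+\sum_if_i^+)$, where $f_j^+=\max\{f_j,0\}$. A fixed point satisfies $w_j\sum_if_i^+=f_j^+$. If some $f_j$ were positive there, then $\sum_jw_jf_j>0$, a contradiction. We fix this $w$, so that

$$
\|XL_j\|^2+\eta_j\le\phi_j\quad\text{for all }j. \tag{12}
$$

If $\nu=0$, pick $i$ with $w_i>0$. The columns of $T=G_iL_i^{-1}$ lie in $\mathcal K_i$, so (12) shows that $\mathcal K=\mathcal K_i$ suffices. Assume from now on that $\nu>0$, and put $\mu=\nu/q$.

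*Step 2: Making the candidates small by projection.* We have $\mathbb E\|H_i-H_j\|^2\le2\nu$. Together with (11), this gives an index $j_0$ with
$$
\mathbb E_i\|H_i-H_{j_0}\|^2+\mu\,\mathbb E_i\|S^{-1/2}(L_i-L_{j_0})\|^2\le4\nu .
$$
Call a matrix $R$ *admissible* if $RG_{j_0}=0$, $\|R\|_{\rm op}\le1$ and $R\Omega R^\top\preceq\mu I$. For such a matrix,
$$
RG_i=R(H_i-H_{j_0})+RT(L_i-L_{j_0}),
$$
and $\|RTS^{1/2}\|_{\rm op}^2\le\mu$ by (9). Hence

$$
\mathbb E\|RG_i\|^2\le8\nu. \tag{13}
$$

Let $P_0=P^\perp_{\mathcal K_{j_0}}$ and $M=P_0\Omega P_0$. The matrix $(I+M/\mu)^{-1/2}P_0$ is admissible, so (13) gives $\operatorname{Tr}((\mu I+M)^{-1}M)\le8q$. Apply Lemma A to the columns of the matrices $\sqrt{w_i}P_0G_i$, with $M_0=\mu I$. It selects at most $16q$ indices.

Let $\mathcal K'$ be the sum of their subspaces and $\mathcal K_{j_0}$. Then $\xi^\top\Omega\xi\le\mu\|\xi\|^2$ for $\xi\perp\mathcal K'$, so $P^\perp_{\mathcal K'}$ is admissible. By (13), the matrices
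$$
Z_i=P^\perp_{\mathcal K'}G_i/\sqrt{8\nu}
$$
satisfy $\mathbb E\|Z_i\|^2\le1$.

*Step 3: Selection within the margin.* Apply Lemma B to $X$ and the $Z_i$ with $N=7000q$, and put $\mathcal K=\mathcal K'+\sum_{i\in\mathcal I}\mathcal K_i$. This uses at most $1+16q+13N\le10^5q$ subspaces.

Fix any $j$ and let $Y=P^\perp_{\mathcal K}FL_j$. For all $i$, we have $G_i^\top Y=\sqrt{8\nu}\,Z_i^\top Y$, and this vanishes for $i\in\mathcal I$. By (10), Cauchy–Schwarz and (4),
$$
\langle Y,TL_j\rangle=\mathbb E_i\langle G_i,Y\rangle+\mathbb E_i\langle G_i^\top Y,\Delta_{ij}\rangle
\le\sqrt{\frac{8\nu}N}\,\big(27+10\sqrt{\psi_j}\big)\|Y-XL_j\| .
$$
Since $q\ge4$,
$$
(27+10\sqrt{\psi_j})^2\le(729/q+100)(q+\psi_j)\le283(q+\psi_j).
$$
As $8\cdot283/7000<1/3$, it follows that $\langle Y,TL_j\rangle\le\sqrt{\eta_j}\,\|Y-XL_j\|$.

Finally, $\langle Y,FL_j\rangle=\|Y\|^2$ and $F=X+T$. Therefore
$$
\|Y\|^2=\|XL_j\|^2-\|Y-XL_j\|^2+2\langle Y,TL_j\rangle\le\|XL_j\|^2+\eta_j\le\phi_j,
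$$
where the last step is (12). ∎
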